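# Finite-Length Convergence of Primal-Dual Huber Localization in WSNs with Fixed or Power-Law Thresholds

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies the distributed primal-dual algorithm of Zhang, Shen, Wang and Varshney for range-based localization with the Huber loss. Their convergence theorem requires a fixed Huber threshold and a proximal coefficient $\tau$ of at least four times the maximum degree. We allow the threshold to approach a limit $\varepsilon_\infty\ge0$. Its distance to the limit may decay like $t^{-\alpha+o(1)}$ for any $\alpha>0$, with relative changes of at most $t^{-1+o(1)}$ per iteration. If every sensor has a path to an anchor, and $\tau>0$ or $\varepsilon_\infty>0$, we prove that the iterates have finite length from every starting point. For $\varepsilon_\infty>0$, the limit is a critical point of the Huber objective in a primal-dual sense. For $\varepsilon_\infty=0$ and nonsummable thresholds, it is a critical point of the nonconvex $l_1$ objective. The rate is polynomial unless $\alpha$ lies in a finite set of rational numbers, and an example shows that such exceptions occur. In particular, a fixed threshold needs no proximal term.**

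***Index Terms*—Primal-dual algorithm, Huber loss, variable smoothing, Kurdyka-Łojasiewicz inequality, wireless sensor network localization**

## I. Introduction

Consider a wireless sensor network (WSN) with sensors $\mathcal V=\{1,\dots,N\}$ at unknown positions $\mathbf p_i\in\mathbb R^n$. Anchors have indices $j>N$ and known positions $\mathbf p_j=\mathbf a_j$. Each of the $M$ links $(i,j)\in\mathcal E$ carries a measured range $d_{i,j}=d_{j,i}\ge0$, with residual $e_{i,j}=\|\mathbf p_i-\mathbf p_j\|-d_{i,j}$. When some ranges are outliers, two natural objectives are

$$\mathcal J_\varepsilon(\mathbf p)=\sum_{(i,j)\in\mathcal E}h_\varepsilon(e_{i,j}),\qquad \mathcal F(\mathbf p)=\sum_{(i,j)\in\mathcal E}|e_{i,j}|. \tag{1}$$

Here the Huber function $h_\varepsilon(x)$ equals $x^2/2$ for $|x|\le\varepsilon$ and $\varepsilon|x|-\varepsilon^2/2$ otherwise. Both objectives are nonconvex, and

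$$0\le\mathcal F-\mathcal J_\varepsilon/\varepsilon\le M\varepsilon/2. \tag{2}$$

Zhang et al. [1] proposed a distributed primal-dual method for $\mathcal J_\varepsilon$. Their Theorem 1 states that its iterates have finite length and converge to a critical point when $\varepsilon$ is fixed and $\tau\ge4N_{\max}$, where $N_{\max}$ is the largest sensor degree. They leave three questions open: the choice $\tau=0$ used in their experiments, the convergence rate, and how to update $\varepsilon$ during the run. The last question matters because a fixed threshold leaves a bias. For a sensor on a line with two exact ranges and one gross outlier, the Huber minimizer near the true position is off by $\varepsilon/2$.

Earlier Huber localization methods use majorization [2], convex relaxation [3], or two stages with different thresholds [4]. For least squares, the AM-FD method [5] converges without a proximal term, and its nondifferentiable critical points are studied in [6].

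Decreasing a smoothing parameter is a well-established technique [7], [8]. For nonconvex problems, the usual guarantees concern cluster points [8] or approximate stationarity, as with the schedule $t^{-1/3}$ of [9]. Perturbed versions of the Kurdyka-Łojasiewicz (KŁ) argument do give convergence of whole trajectories [10], [11]. However, if $|\varepsilon_t-\varepsilon_\infty|\approx t^{-\alpha}$ is treated as a gradient error, they require $\alpha>1$. When $\varepsilon_t\to0$, the iteration resembles a subgradient method on $\mathcal F$ with step size $\varepsilon_t$. Bounded subgradient sequences on Lipschitz semi-algebraic functions were recently shown to converge for steps of order $1/t$ [12], [13]. We know of no earlier finite-length result for such schemes that covers every $\alpha>0$. For $\alpha\le1/2$, the sequence $t^{-\alpha}$ is not even square summable.

**TABLE I. Comparison of convergence guarantees**

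| Work | Objective | Parameters | Guarantee |
|---|---|---|---|
| [5] | least squares | $\tau=0$ | iterates converge |
| [1] | Huber | fixed $\varepsilon$, $\tau\ge4N_{\max}$ | finite length |
| [9] | weakly convex composite | smoothing $t^{-1/3}$ | approximate stationarity |
| [12], [13] | Lipschitz semi-algebraic | steps of order $1/t$ | bounded iterates converge |
| Theorem 1 | Huber, $\varepsilon_\infty>0$ | fixed $\varepsilon$ or schedule (7), $\tau\ge0$ | finite length |
| Theorem 1 | $l_1$, $\varepsilon_\infty=0$ | schedule (7), $\tau>0$ | finite length |

For networks in which each sensor has a path to an anchor, we make the following contributions.

- We prove finite length for power-law threshold schedules of every exponent, provided $\tau+\varepsilon_\infty>0$. This is the main result.
- We identify the limit as a critical point of $\mathcal J_{\varepsilon_\infty}$ when $\varepsilon_\infty>0$, and of $\mathcal F$ when the thresholds vanish but are not summable.
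- We obtain a polynomial rate for all but finitely many exponents, and exhibit a logarithmic rate at an exceptional one.

*Notation:* $\mathcal N_i$ is the set of neighbors of sensor $i$. The positive constants $c,C$ may change from line to line and may depend on the run, but not on $t$. We write $x\asymp y$ for $cy\le x\le Cy$. The bound $x_t\le t^{q+o(1)}$ means that, for each $\eta>0$, eventually $x_t\le t^{q+\eta}$. Lower bounds are read in the same way.

*Organization:* Section II reformulates the problem and Section III gives the algorithm. Section IV contains the convergence analysis, Section V gives examples, and Section VI concludes. Longer proofs are in the appendices.

## II. Problem Reformulation

Call a link *collapsed* if $\mathbf p_i=\mathbf p_j$. As in [1], attach to each link a weight and a direction,

$$w_{i,j}=\frac{\varepsilon}{\max\{\varepsilon,|e_{i,j}|\}},\qquad \mathbf u_{i,j}=\frac{\mathbf p_i-\mathbf p_j}{\|\mathbf p_i-\mathbf p_j\|}, \tag{3}$$

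with $\mathbf u_{i,j}=\mathbf 0$ on collapsed links. Up to sign, $w_{i,j}e_{i,j}=h_\varepsilon'(e_{i,j})$ is the dual variable of [1]. Define $\mathbf g_\varepsilon(\mathbf p)\in\mathbb R^{nN}$ by its blocks

$$[\mathbf g_\varepsilon(\mathbf p)]_i=\sum_{j\in\mathcal N_i}h_\varepsilon'(e_{i,j})\,\mathbf u_{i,j}. \tag{4}$$

This vector equals $\nabla\mathcal J_\varepsilon(\mathbf p)$ when no link is collapsed. The following majorization combines those of [2] and [5].

*Lemma 1:* Let bars denote quantities evaluated at $\bar{\mathbf p}$, and set

$$Q(\mathbf p)=\mathcal J_\varepsilon(\bar{\mathbf p})+\sum_{(i,j)\in\mathcal E}\frac{\bar w_{i,j}}2\Big(\|\mathbf p_i-\mathbf p_j\|^2-2d_{i,j}\bar{\mathbf u}_{i,j}^T(\mathbf p_i-\mathbf p_j)+d_{i,j}^2-\bar e_{i,j}^2\Big).$$

Then $\mathcal J_\varepsilon\le Q$, with equality at $\bar{\mathbf p}$, and $\nabla Q(\bar{\mathbf p})=\mathbf g_\varepsilon(\bar{\mathbf p})$.

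*Proof:* Concavity of $r\mapsto h_\varepsilon(\sqrt r)$ gives $h_\varepsilon(e)\le h_\varepsilon(\bar e)+\bar w(e^2-\bar e^2)/2$. Expand $e^2$ and use $\bar{\mathbf u}_{i,j}^T(\mathbf p_i-\mathbf p_j)\le\|\mathbf p_i-\mathbf p_j\|$. Both inequalities are tight at $\bar{\mathbf p}$. The gradient formula follows from $\bar{\mathbf p}_i-\bar{\mathbf p}_j-d_{i,j}\bar{\mathbf u}_{i,j}=\bar e_{i,j}\bar{\mathbf u}_{i,j}$. ∎

*Definition 1:* A point $\mathbf p$ is *critical* for $\mathcal J_\varepsilon$ if there are subgradients $\mathbf q_{i,j}=-\mathbf q_{j,i}$ of the Euclidean norm at $\mathbf p_i-\mathbf p_j$ such that

$$\sum_{j\in\mathcal N_i}\lambda_{i,j}\mathbf q_{i,j}=\mathbf 0\quad\text{for all }i\in\mathcal V, \tag{5}$$

where $\lambda_{i,j}=h_\varepsilon'(e_{i,j})$. It is critical for $\mathcal F$ if the same holds with subgradients $\lambda_{i,j}=\lambda_{j,i}$ of $|\cdot|$ at $e_{i,j}$.

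If no link is collapsed, (5) gives $\nabla\mathcal J_\varepsilon(\mathbf p)=\mathbf 0$ in the first case. In the second case, it makes every directional derivative of $\mathcal F$ nonnegative.

## III. A Distributed Primal-Dual Algorithm with a Variable Threshold

Each sensor in turn minimizes the majorizer plus a proximal term with coefficient $\tau\ge0$. With $W_i^t=\sum_{j\in\mathcal N_i}w_{i,j}^t$, the update is

$$\mathbf p_i^{t+1}=\frac{1}{\tau+W_i^t}\Big(\tau\mathbf p_i^t+\sum_{j\in\mathcal N_i}w_{i,j}^t\big(\hat{\mathbf p}_j+d_{i,j}\mathbf u_{i,j}^t\big)\Big), \tag{6}$$

where $\hat{\mathbf p}_j=\mathbf p_j^{t+1}$ for $j<i$ and $\hat{\mathbf p}_j=\mathbf p_j^t$ for $j>i$.

> **Algorithm 1** Primal-dual localization with thresholds $\varepsilon_t$
>
> **Initialization:** any $\mathbf p^1\in\mathbb R^{nN}$.
>
> **For** $t=1,2,\dots$ **do**
> 1. Compute $w_{i,j}^t$ and $\mathbf u_{i,j}^t$ from (3) at $\mathbf p^t$, with $\varepsilon=\varepsilon_t$.
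> 2. For $i=1,\dots,N$, compute $\mathbf p_i^{t+1}$ from (6).

*Assumption 1:* Every sensor is joined to an anchor by a path.

*Assumption 2:* There are $\varepsilon_0>0$, $\varepsilon_\infty\ge0$ and $\alpha>0$ such that $\varepsilon_t=\varepsilon(\xi_t)$, where $\varepsilon(\xi)=(1-\xi)\varepsilon_\infty+\xi\varepsilon_0$ and

$$\xi_t\in(0,1],\qquad \xi_t=t^{-\alpha+o(1)},\qquad |\xi_{t+1}/\xi_t-1|\le t^{-1+o(1)}. \tag{7}$$

*Remark 1 (Comparison with [1]):* The choice $\varepsilon_0=\varepsilon_\infty$ gives the method of [1], whose weights $\tilde\lambda_{i,j}$ are our $w_{i,j}$. We take the weights symmetric, as in Eq. (13) there. The arbitrary initial weights and directions of [1] affect only $\mathbf p^1$. A preset schedule requires no extra communication.

*Remark 2 (Admissible schedules):* Condition (7) allows $\xi_t=t^{-\alpha}$, logarithmic corrections, and nonmonotone schedules. It also allows limited feedback. For example, take $\xi_t=\gamma_tt^{-\alpha}$, where $\gamma_t\in[\gamma_{\min},1]$, $\gamma_{\min}>0$, and $|\gamma_{t+1}-\gamma_t|\le C/t$. The factor $\gamma_t$ may depend on the observed residuals in any way.

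## IV. Convergence Analysis

Throughout this section, Assumptions 1 and 2 hold and $\tau+\varepsilon_\infty>0$. Write $\mathbf g^t=\mathbf g_{\varepsilon_t}(\mathbf p^t)$.

*Lemma 2 (Sufficient decrease):* The iterates lie in a closed ball $\Omega$ centered at the origin, and

$$\mathcal J_{\varepsilon_t}(\mathbf p^{t+1})\le\mathcal J_{\varepsilon_t}(\mathbf p^t)-c\|\mathbf g^t\|^2,\qquad \|\mathbf p^{t+1}-\mathbf p^t\|\le C\|\mathbf g^t\|. \tag{8}$$

*Proof:* See Appendix A. ∎

For a fixed threshold, (8) opens the way to the standard KŁ argument [14]. For a slowly moving threshold, the change of objective between iterations can far exceed the decrease in (8). We therefore measure the objective against reference levels that move with the threshold.

On $\Omega\times(0,1]$, let $f(\mathbf p,\xi)=\mathcal J_{\varepsilon(\xi)}(\mathbf p)$ and $\mathbf g(\mathbf p,\xi)=\mathbf g_{\varepsilon(\xi)}(\mathbf p)$. Below, *definable* refers to the real field with all real power functions. Appendix B lists the properties we use.

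*Lemma 3 (Chain rule):* The maps $f$ and $\mathbf g$ are bounded and semi-algebraic. In the variable $\xi$, the map $f$ is $C^1$ and $\mathbf g$ is uniformly Lipschitz. Along any definable curve $(\mathbf p(r),\xi(r))$,
$$\frac{d}{dr}f=\mathbf g^T\mathbf p'+(\partial_\xi f)\,\xi'$$
for all but finitely many $r$.

*Lemma 4 (Reference levels):* Let $\mu(v,\xi)=\inf\{\|\mathbf g(\mathbf p,\xi)\|:\mathbf p\in\Omega,\ f(\mathbf p,\xi)=v\}$, with $\inf\emptyset=\infty$. Then

$$\int_{\mathbb R}\frac{dv}{\mu(v,\xi)}\le C\quad\text{for all }\xi\in(0,1]. \tag{9}$$

Moreover, there are bounded semi-algebraic $C^1$ functions $v_1<\dots<v_K$ on an interval $(0,\bar\xi)$ such that

$$\min_k|f(\mathbf p,\xi)-v_k(\xi)|\le C\|\mathbf g(\mathbf p,\xi)\|\quad\text{on }\Omega\times(0,\bar\xi). \tag{10}$$

Estimate (9) is the talweg argument of Kurdyka [15], in the uniform form used by D'Acunto and Kurdyka [16].

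Now substitute $\xi=s^{-\alpha}$, so that $s_t:=\xi_t^{-1/\alpha}=t^{1+o(1)}$ acts as a clock. For large $s$, define the following functions of $(\mathbf p,s)$:

$$E_k=s(f-v_k),\qquad B_k=1+|E_k|,\qquad Z_k=\frac{E_k}{B_k},\qquad \Gamma=s\|\mathbf g\|. \tag{11}$$

Thus $Z_k=\chi(E_k)$ with $\chi(x)=x/(1+|x|)$, and $\chi'(E_k)=B_k^{-2}$. The use of a rescaled objective as a control function is inspired by the proof of the gradient conjecture [17], as is the role of finitely many special exponents. There the scale is the distance to the limit point, whereas here it is the clock.

*Lemma 5 (Slow drift):* There is $\delta>0$ such that, for all $k$, all $\mathbf p\in\Omega$ and all large $s$,

$$|\partial_sZ_k|\le s^{-1-\delta}\big(1+\Gamma/B_k^2\big). \tag{12}$$

*Lemma 6 (Asymptotic KŁ inequality):* For each $k$ and $z\in[-1,1]$, there are $\theta\in(0,1)$ and $\kappa,\eta>0$ such that, for $\mathbf p\in\Omega$ and large $s$,

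$$s^{-\kappa}\le Z_k-z\le\eta\quad\Longrightarrow\quad\Gamma/B_k^2\ge(Z_k-z)^\theta. \tag{13}$$

*Lemma 7 (Exceptional exponents):* There is a finite set $\mathcal R\subset\mathbb Q$, depending only on the graph and $n$, with the following property. If $\alpha\notin\mathcal R$, there is $\omega>0$ such that, for all $k$, all $\mathbf p\in\Omega$ and all large $s$,

$$s^{-\omega}\le|E_k|\le s^{\omega}\quad\Longrightarrow\quad\Gamma\ge s^\omega|E_k|. \tag{14}$$

*Proofs of Lemmas 3–7:* See Appendix B. ∎

From now on, a subscript $t$ on a function in (11) means evaluation at $(\mathbf p^t,s_t)$.

*Lemma 8 (Lyapunov sequences):* For each $k$, there are $z_k\in[-1,1]$ and a sequence $Y_{k,t}\downarrow0$ such that, for large $t$,

$$Y_{k,t}=Z_{k,t}-z_k+O(t^{-\delta/2}), \tag{15}$$

$$Y_{k,t}-Y_{k,t+1}\ge cD_{k,t},\qquad D_{k,t}:=\frac{\min\{\Gamma_t^2/s_t,\,B_{k,t}\}}{B_{k,t}^2}. \tag{16}$$

In addition, $B_k(\mathbf p^{t+1},s_t)\le2B_{k,t+1}$.

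*Proof:* See Appendix C. ∎

These lemmas lead to the main result.

***Theorem 1 (Global convergence with a variable threshold):*** *Let Assumptions 1 and 2 hold, with $\tau\ge0$ and $\tau+\varepsilon_\infty>0$. For every starting point, the iterates of Algorithm 1 satisfy the following.*

1. *They have finite length, $\sum_{t}\|\mathbf p^{t+1}-\mathbf p^t\|<\infty$, and hence converge to a point $\mathbf p^*$.*
2. *If $\varepsilon_\infty>0$, then $\mathbf p^*$ is critical for $\mathcal J_{\varepsilon_\infty}$. If $\varepsilon_\infty=0$ and $\sum_t\varepsilon_t=\infty$, then $\mathbf p^*$ is critical for $\mathcal F$.*
3. *If $\alpha\notin\mathcal R$, or if the threshold is constant, there is $\beta>0$ such that*
$$\|\mathbf p^t-\mathbf p^*\|\le\sum_{r\ge t}\|\mathbf p^{r+1}-\mathbf p^r\|=O(t^{-\beta}).$$

*Proof:* See Appendix D. ∎

For a constant threshold, the condition $\tau\ge4N_{\max}$ of [1] is thus replaced by $\tau\ge0$. The theorem requires neither rigidity of the network nor generic measurements.

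## V. Examples

The following single-sensor examples explain the qualifications in Theorem 1.

*Example 1 (Collapsed links):* Take one anchor and a positive range, and start the sensor on the anchor. By (6) it never moves, although $\mathcal J_\varepsilon$ is not differentiable there. Criticality must therefore be understood as in Definition 1, since a vanishing derivative cannot be guaranteed from every start.

*Example 2 (Summable thresholds):* Take $n=1$, an anchor at $0$, range $1$, and $\tau>0$. The critical points of $\mathcal F$ are $0$ and $\pm1$. Step $t$ has length at most $\varepsilon_t/\tau$. If $\sum_t\varepsilon_t<\infty$, a sufficiently distant start has a noncritical limit.

*Example 3 (An exceptional exponent):* In the plane, place anchors at $(0,\pm2)$ with range $4$, and at $(0,\pm3)$ and $(0,\pm6)$ with range $1$. Let $\tau=1$, $\varepsilon_t=1/t$, and $\mathbf p^1=(x_1,0)$ with $x_1>0$ small. By symmetry, $\mathbf p^t=(x_t,0)$. Near the origin all residuals exceed $1$ in absolute value, and up to additive constants

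$$\mathcal F(x,0)=2\sqrt{x^2+9}+2\sqrt{x^2+36}-2\sqrt{x^2+4}=\frac{x^4}{48}+O(x^6).$$

The update becomes

$$x_{t+1}=x_t-\frac{x_t^3/12+O(x_t^5)}{t\,(1+W_1^t)},\qquad W_1^t=O(1/t).$$

Hence $x_t\downarrow0$ and $x_{t+1}^{-2}-x_t^{-2}\sim1/(6t)$, so $x_t\sim\sqrt{6/\log t}$. For this graph, $1\in\mathcal R$.

## VI. Conclusions

On networks where each sensor has a path to an anchor, the primal-dual Huber iteration has finite length under every schedule satisfying (7), provided the proximal coefficient or the limiting threshold is positive. This justifies the choice $\tau=0$ for a fixed threshold. With $\tau>0$ and vanishing, nonsummable thresholds, it also gives a convergent distributed method for the $l_1$ objective. We have not treated the case $\tau=\varepsilon_\infty=0$ or arbitrary monotone schedules, and the exponent $\beta$ is not explicit.

## Appendix A: Proof of Lemma 2

Let $Q_t$ be the majorizer of Lemma 1 at $(\mathbf p^t,\varepsilon_t)$, and let $\boldsymbol\Delta=\mathbf p^{t+1}-\mathbf p^t$. Update (6) is equivalent to

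$$(\tau+W_i^t)\boldsymbol\Delta_i-\sum_{j\in\mathcal N_i,\,j<i}w_{i,j}^t\boldsymbol\Delta_j=-[\mathbf g^t]_i. \tag{17}$$

The Hessian of $Q_t$ in block $i$ is $W_i^tI$, so updating this block lowers $Q_t$ by $(\tau+W_i^t/2)\|\boldsymbol\Delta_i\|^2$. Lemma 1 then gives

$$\mathcal J_{\varepsilon_t}(\mathbf p^{t+1})\le\mathcal J_{\varepsilon_t}(\mathbf p^t)-\sum_i(\tau+W_i^t/2)\|\boldsymbol\Delta_i\|^2. \tag{18}$$

Since $|\partial_\varepsilon(h_\varepsilon/\varepsilon)|\le1/2$, the quantity $\mathcal J_{\varepsilon_t}(\mathbf p^t)/\varepsilon_t$ increases by at most $M|\varepsilon_{t+1}-\varepsilon_t|/2$ per iteration. These increments are summable by (7). By (2), $\mathcal F(\mathbf p^t)$ is bounded, and so are all link lengths. Assumption 1 now bounds the iterates.

If $\varepsilon_\infty>0$, the thresholds are bounded away from zero, and hence so are the weights. Thus $\tau+W_i^t/2\ge c$ whenever $\tau+\varepsilon_\infty>0$. The triangular system (17) has bounded entries and a diagonal bounded away from zero, so $\|\boldsymbol\Delta\|\asymp\|\mathbf g^t\|$. Together with (18), this proves (8). ∎

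## Appendix B: Proofs of Lemmas 3–7

The real field with all real power functions is o-minimal and polynomially bounded [18]. Compositions, infima, suprema, limits and derivatives of definable functions are definable. We use cell decomposition and facts (T1)–(T3), which can be found in [19], and the preparation theorem (T4) of [20]. Facts (T1) and (T2) also hold within the semi-algebraic class.

- **(T1)** A definable family of nonempty sets has a definable selection.
- **(T2)** After removal of finitely many points, a definable function on an interval is $C^1$ and is constant or strictly monotone on each remaining subinterval. In a definable family, the number of removed points is uniformly bounded.
- **(T3)** As $x\to\infty$ or $x\downarrow0$, a definable function is eventually zero or asymptotic to $Ax^q$ with $A\ne0$. In a semi-algebraic family, the exponents $q$ form a finite set of rationals.
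- **(T4)** The domain of a real semi-algebraic function $\phi(\mathbf x,y)$ splits into finitely many semi-algebraic cells on each of which $\phi=A(\mathbf x)|y-\vartheta(\mathbf x)|^qU(\mathbf x,y)$. Here $A$ and $\vartheta$ are semi-algebraic, $q\in\mathbb Q$, and $1/2\le U\le2$.

In particular, a bounded definable function $\phi$ satisfies $s\phi'(s)\to0$ as $s\to\infty$. Indeed, this limit exists in $[-\infty,\infty]$, and a nonzero limit would make $\phi$ unbounded.

*Proof of Lemma 3:* The function $h_\varepsilon(x)$ is semi-algebraic and jointly $C^1$ for $\varepsilon>0$, and $h_\varepsilon'(x)$ is $1$-Lipschitz in $\varepsilon$. This gives the regularity claims.

Split the curve into finitely many $C^1$ pieces on which each link is either always or never collapsed. A link that is never collapsed obeys the ordinary chain rule. A collapsed link contributes $h_{\varepsilon(\xi)}(-d_{i,j})$ to $f$ and nothing to $\mathbf g$, so it obeys the formula as well. ∎

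*Proof of Lemma 4:* The set $I_\xi=f(\Omega,\xi)$ is a compact interval. For $v\in I_\xi$ and $\iota>0$, use (T1) to select a semi-algebraic $\mathbf p(v,\xi,\iota)\in\Omega$ with $f=v$ and $\|\mathbf g\|\le\mu(v,\xi)+\iota$.

By (T2), each coordinate of $\mathbf p(\cdot,\xi,\iota)$ has a uniformly bounded number of monotone pieces. As $\Omega$ is bounded, $\int_{I_\xi}\|\partial_v\mathbf p\|\,dv\le C$ uniformly in $\xi$ and $\iota$. For almost all $v$, Lemma 3 gives

$$1=\mathbf g^T\partial_v\mathbf p\le(\mu+\iota)\|\partial_v\mathbf p\|.$$

Divide by $\mu+\iota$, integrate, and let $\iota\downarrow0$ to obtain (9).

Call $v\in I_\xi$ a *breakpoint* if it is an endpoint, or if it has no neighborhood on which $\mu(\cdot,\xi)$ is continuous and either constant or strictly monotone. The breakpoints form a semi-algebraic set with finite fibers over $\xi$. Over a small interval $(0,\bar\xi)$, this set is a union of graphs of $C^1$ functions $v_1<\dots<v_K$.

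Between consecutive breakpoints, $\mu(\cdot,\xi)$ is monotone. Any other $v\in I_\xi$ is therefore joined to an adjacent breakpoint $v_k$ by an interval on which $\mu\le\mu(v,\xi)$. Integrating over this interval in (9) gives $|v-v_k|\le C\mu(v,\xi)$, which proves (10). ∎

*Proof of Lemma 5:* Fix $k$ and omit it from the notation. The function

$$\psi(s)=\min\Big\{1,\ \sup_{\mathbf p\in\Omega}\frac{s|\partial_sZ|}{1+\Gamma/B^2}\Big\}$$

is definable, so it has a limit as $s\to\infty$. Suppose the limit is positive. By (T1), the quotient stays above a positive constant along some definable curve $\mathbf p(s)$.

Both $\mathbf p(s)$ and $Z(\mathbf p(s),s)$ are bounded and definable. Hence $s\mathbf p'(s)\to\mathbf 0$ and $s\frac{d}{ds}Z(\mathbf p(s),s)\to0$. Lemma 3 now yields

$$s\,\partial_sZ=s\frac{d}{ds}Z(\mathbf p(s),s)-\frac{(s\mathbf g)^T(s\mathbf p')}{B^2}=o(1)\big(1+\Gamma/B^2\big),$$

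a contradiction. Thus $\psi\to0$, and (T3) gives $\psi(s)\le s^{-\delta}$ for some $\delta>0$ and all large $s$. Take the smallest $\delta$ over $k$. ∎

*Proof of Lemma 6:* Let $\nu(\zeta,s)=\inf\{\Gamma/B^2:\mathbf p\in\Omega,\ Z(\mathbf p,s)=\zeta\}$. Under the substitution $\zeta=\chi(s(v-v_k))$, we have $d\zeta=sB^{-2}dv$ and $\nu=sB^{-2}\mu$. Therefore (9) gives $\int d\zeta/\nu(\zeta,s)\le C$.

The limit $\nu_\infty(\zeta)=\lim_{s\to\infty}\nu(\zeta,s)$ exists in $[0,\infty]$ and is definable. By Fatou's lemma, $1/\nu_\infty$ is integrable. By (T3), as $y\downarrow0$, the function $\nu_\infty(z+y)$ is then either infinite or asymptotic to $Ay^q$ with $A>0$ and $q<1$. In both cases there is $\theta\in(0,1)$ with $\nu_\infty(z+y)>y^\theta$ for small $y>0$.

Fix a large $\bar s$. For small $y>0$, the function

$$S(y)=\inf\{S\ge\bar s:\ \nu(z+y,s)\ge y^\theta\text{ for all }s>S\}$$

is finite and definable. By (T3), there are $\kappa,\eta>0$ such that $S(y)<y^{-1/\kappa}$ on $(0,\eta]$. If $s^{-\kappa}\le y\le\eta$, then $s>S(y)$, which proves (13). ∎

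*Proof of Lemma 7:* Treat the anchors, the ranges, $\varepsilon_0$, $\varepsilon_\infty$ and the radius of $\Omega$ as further variables $\pi$. For a fixed graph, $\mu$ and the $k$-th breakpoint are semi-algebraic jointly with $\pi$, and $K$ is uniformly bounded.

For each $k$ and each sign, consider $\phi=\mu(v_k\pm y,\xi)$ for $y>0$. Split its domain into cells on which $\phi$ is infinite or has the form (T4), with $\mathbf x=(\pi,\xi)$. For fixed $\pi$, the cell boundaries in $y$ and the functions $A,\vartheta$ are eventually zero or asymptotic to multiples of powers $\xi^r$ as $\xi\downarrow0$. By (T3), these exponents lie in a finite set of rationals independent of $\pi$. Let $\mathcal R$ consist of the reciprocals of the positive ones.

Let $\alpha\notin\mathcal R$ and $b=1/\alpha$. Choose $\iota>0$ so that $[b-\iota,b+\iota]$ contains none of the exponents. For small $\xi$, the band $\xi^{b+\iota}\le y\le\xi^{b-\iota}$ lies in a single cell. If $\phi=\infty$ there, no point of $\Omega$ has its value in the band and there is nothing to prove.

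Otherwise, throughout the band, $|y-\vartheta|\asymp y$ or $|y-\vartheta|\asymp|\vartheta|$. Since (9) excludes $A=0$, we get $\phi\asymp\xi^{q_1}y^{q_2}$ for some $q_1,q_2$. At $y=\xi^r$, this reads

$$y/\phi\asymp\xi^{\ell(r)},\qquad \ell(r)=(1-q_2)r-q_1.$$

Applying (9) on $[\xi^r,2\xi^r]$ shows that $\ell(r)\ge0$ for $|r-b|<\iota$. If $\ell(b)=0$, the affine function $\ell$ vanishes identically. The integral of $1/\phi$ over the band then grows like $\log(1/\xi)$, contradicting (9).

Thus $\ell(b)>0$, and $\phi\ge c\,y\,\xi^{-\ell(b)/2}$ on a narrower band. Substituting $y=|E_k|/s$ and $\xi=s^{-\alpha}$ gives (14) for sufficiently small $\omega$. ∎

## Appendix C: Proof of Lemma 8

Fix $k$ and omit it. Since $f$, $v_k$ and $\mathbf g$ are bounded, we have $B,\Gamma\le Cs$. By (7),

$$\rho_t:=\Big|\int_{s_{t-1}}^{s_t}s^{-1-\delta}ds\Big|\le t^{-1-\delta+o(1)},\qquad\text{so}\quad s_t\rho_t\le t^{-\delta+o(1)}.$$

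Put $\tilde Z_t=Z(\mathbf p^t,s_{t-1})$. We pass from $\tilde Z_t$ to $\tilde Z_{t+1}$ in two moves.

*Changing the threshold.* Keep $\mathbf p=\mathbf p^t$ and let $s$ run from $s_{t-1}$ to $s_t$. Since $\mathbf g$ is Lipschitz in $\xi$ and $s_t|\xi_t-\xi_{t-1}|\to0$, we have $\Gamma\le2\Gamma_t+1$ along the way. By (12), for almost all $s$,

$$|\partial_s\log B|\le B|\partial_sZ|\le s^{-1-\delta}(B+\Gamma)\le Cs_t\,s^{-1-\delta}.$$

Hence $B=(1+o(1))B_t$ along the way, which proves the last claim of the lemma. Integrating (12) now gives

$$|Z_t-\tilde Z_t|\le C\rho_t\big(1+\Gamma_t/B_t^2\big)=O(t^{-\delta/2}). \tag{19}$$

*Updating the positions.* By (8), $E(\mathbf p^{t+1},s_t)\le E_t-c\Gamma_t^2/s_t$. The function $\chi$ is increasing, and $\chi'\ge1/(4B_t^2)$ on $[E_t-B_t,E_t]$. Therefore

$$\tilde Z_{t+1}\le Z_t-cD_t. \tag{20}$$

*Combining the moves.* If $\Gamma_t\le1$, then $\rho_t\Gamma_t/B_t^2\le\rho_t$. If $\Gamma_t>1$, then $\Gamma_t\le\min\{\Gamma_t^2,Cs_tB_t\}$, and so

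$$\rho_t\Gamma_t/B_t^2\le Cs_t\rho_tD_t=o(1)D_t.$$

In both cases, (19) and (20) give $\tilde Z_{t+1}\le\tilde Z_t-cD_t+C\rho_t$ for large $t$.

The sequence $\tilde Z_t+C\sum_{r\ge t}\rho_r$ is thus bounded and eventually nonincreasing. Let $z\in[-1,1]$ be its limit, and let $Y_t$ be this sequence minus $z$. Then (16) holds, and (15) follows from (19). ∎

## Appendix D: Proof of Theorem 1

*Step 1: The objective follows one reference level.* We claim that some index $k$ satisfies

$$B_{k,t}\le t^{o(1)}. \tag{21}$$

By (15), $Z_{k,t}\to z_k$ for every $k$. If some $|z_k|<1$, then $B_{k,t}$ is bounded and the claim holds.

Otherwise, $|E_{k,t}|\to\infty$ for all $k$. By (10), at each large $t$ some $k$ satisfies $\Gamma_t\ge cB_{k,t}$. Since $B_{k,t}\le Cs_t$, this index has $D_{k,t}\ge c/s_t$. Summing (16) and using (15), we obtain

$$\sum_k(Z_{k,t}-z_k)\ge c\sum_{r=t}^{2t}\frac1{s_r}-O(t^{-\delta/2})\ge t^{-o(1)}.$$

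The terms with $z_k=1$ are negative. The terms with $z_k=-1$ equal $1/B_{k,t}$ for large $t$, and at least one such term must be present. Because the levels are ordered, the smallest index with $z_k=-1$ gives the largest term. That index satisfies (21). Fix it and omit it below.

*Step 2: Finite length.* Apply Lemma 6 at the limit $z$. Choose $0<\sigma<\min\{\kappa,\delta/2\}$ and put $P_t=\Gamma_t/B_t^2$. For large $t$,

$$Y_t^\theta\le2\max\{P_t,\ t^{-\sigma\theta}\}. \tag{22}$$

This is immediate if $Y_t\le t^{-\sigma}$. Otherwise, (15) gives $\eta\ge Z_t-z\ge Y_t/2\ge s_t^{-\kappa}$, and (13) applies.

For large $T$, divide the iterations $t\ge T$ into three cases.

*Case 1: $\Gamma_t^2\ge s_t$.* Here $D_t\ge B_t^{-2}\ge t^{-o(1)}$. Since $\sum_tD_t<\infty$, the interval $[T,2T]$ contains at most $T^{o(1)}$ such iterations. By (8), (21) and the last claim of Lemma 8, each satisfies

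$$\|\mathbf g^t\|^2\le\frac{C\big(E_t-E(\mathbf p^{t+1},s_t)\big)}{s_t}\le\frac{C(B_t+2B_{t+1})}{s_t}\le t^{-1+o(1)}.$$

Summing over dyadic intervals, these iterations contribute $O(T^{-1/3})$ to $\sum_{t\ge T}\|\mathbf g^t\|$.

*Case 2: $\Gamma_t^2<s_t$ and $P_t\le t^{-\sigma\theta}$.* Here $\|\mathbf g^t\|=P_tB_t^2/s_t\le t^{-1-\sigma\theta+o(1)}$. The total contribution is $O(T^{-\sigma\theta/2})$.

*Case 3: $\Gamma_t^2<s_t$ and $P_t>t^{-\sigma\theta}$.* Here $D_t=P_t\|\mathbf g^t\|>0$, so $Y_t>0$. Concavity, (16) and (22) give

$$Y_t^{1-\theta}-Y_{t+1}^{1-\theta}\ge(1-\theta)\frac{Y_t-Y_{t+1}}{Y_t^\theta}\ge c\|\mathbf g^t\|.$$

The left side is nonnegative at every large $t$, so these iterations contribute at most $CY_T^{1-\theta}$.

Altogether,

$$\sum_{t\ge T}\|\mathbf g^t\|\le C\big(Y_T^{1-\theta}+T^{-1/3}+T^{-\sigma\theta/2}\big). \tag{23}$$

With (8), this proves part 1.

*Step 3: Criticality.* If $\varepsilon_\infty>0$, then $\mathbf g^t\to\mathbf 0$ and $h'_{\varepsilon_t}(e_{i,j}^t)\to h'_{\varepsilon_\infty}(e_{i,j}^*)$. Along a subsequence, each $\mathbf u_{i,j}^t$ converges to a subgradient of the norm at $\mathbf p_i^*-\mathbf p_j^*$. Passing to the limit in (4) gives (5).

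If $\varepsilon_\infty=0$ and $\sum_t\varepsilon_t=\infty$, then (23) forces $\mathbf g^t/\varepsilon_t\to\mathbf 0$ along a subsequence. The numbers $h'_{\varepsilon_t}(e_{i,j}^t)/\varepsilon_t$ lie in $[-1,1]$, and they eventually equal $\operatorname{sgn}e_{i,j}^*$ when $e_{i,j}^*\ne0$. Pass to a further subsequence on which they and the directions converge. This gives (5) for $\mathcal F$ and proves part 2.

*Step 4: Rate.* Let $\alpha\notin\mathcal R$. Since $\sum_tD_t<\infty$, for every large $T$ there is $t\in[T/2,T]$ with $D_t\le C/T$. By (16) and (21), this iteration has $\Gamma_t\le T^{o(1)}$. It also has $|E_t|\le s_t^\omega$, so Lemma 7 yields

$$|E_t|\le s_t^{-\omega}\max\{1,\Gamma_t\}\le T^{-\omega+o(1)}.$$

Consequently $z=0$, and (15) gives

$$Y_T\le Y_t\le T^{-\omega+o(1)}+O(T^{-\delta/2}).$$

Substitution into (23) proves the polynomial rate. If the threshold is constant, take $\varepsilon_0=\varepsilon_\infty$ and $\xi_t=t^{-\sqrt2}$. This choice leaves the iterates unchanged, and $\sqrt2\notin\mathcal R$. ∎
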